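# SANCUS Revisited: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed training of graph neural networks (GNNs) saves communication by reusing cached embeddings. The main theorem of SANCUS asserts that, under a fixed bound $\epsilon_H$ on the drift of these embeddings, the mean squared gradient over $N$ epochs is $O(N^{-1/2})$. We show that this statement is false: on a two-node graph satisfying all its hypotheses, the quantity stays above a positive constant. We then give a short, self-contained proof of a corrected theorem. It assumes a smooth loss, bounded weights and locally Lipschitz derivatives, all of which the original argument also uses. If cached embeddings are at most $\tau$ epochs old and drift by at most $\epsilon_H$, the claimed inequality holds up to an additive $O(\min\{\epsilon_H^2,\tau^2/N\})$. It therefore holds in its original form for both epoch-based rules of SANCUS. For the drift-based rule, the order $\epsilon_H^2$ is optimal as $\epsilon_H\to0$.

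## 1 INTRODUCTION

When a GNN is trained on a graph divided among several workers, every layer needs embeddings computed on other devices. SANCUS, by Peng *et al.* [7], lets a worker skip its broadcast while the cached copy of its embeddings is still acceptable. Two of its rules limit the ***age*** of that copy. A third limits the ***variation gap*** between the copy and the current value. Its main theorem [7, Theorem 1] claims convergence at rate $N^{-1/2}$ under the third rule, and the epoch-fixed case is presented as a consequence.

Our aim is a simpler proof of this guarantee. **The theorem cannot be proved at its printed strength, because it is false.** The published argument drops the inner product of the gradient with the staleness error. Under a fixed gap threshold, the caches may never be refreshed after warm-up, and training can then settle where the true gradient is nonzero.

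What remains true has a short proof. We regard the differences between cached and current embeddings as extra inputs of the network, called *offsets*. The stale and exact gradients become two values of one map, which is Lipschitz on bounded sets because its constituent operations are. This observation replaces the matrix-norm proposition, the forward error lemma and the backward error induction of [7].

Our contributions are as follows. **(1) Short Proof.** For smooth networks with bounded weights, one Lipschitz map, one scalar recursion and one descent inequality cover all three rules (Theorem 1). **(2) Counterexample.** The printed theorem fails for every $\epsilon_H>0$ and every fixed warm-up length (Theorem 2). **(3) Sharp Correction.** The upper and lower bounds on the extra term agree up to a constant factor for $\epsilon_H\le1/4$.

## 2 PRELIMINARIES

This section fixes the model, the claim under study and the assumptions. The norm $\|\cdot\|$ of a matrix, or of a tuple of matrices, is the Euclidean norm of all its entries.

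### 2.1 Graph Neural Networks

Let $\hat A$ be the symmetrically normalized adjacency matrix with self-loops [3], $H^{(0)}=X$ the features, and $W=(W^{(0)},\dots,W^{(L-1)})$ the weights.

- **Forward Propagation.** For $0\le\ell<L$,
$$T^{(\ell)}=\hat AH^{(\ell)},\tag{1}$$
$$Z^{(\ell+1)}=T^{(\ell)}W^{(\ell)},\qquad H^{(\ell+1)}=\sigma(Z^{(\ell+1)}).\tag{2}$$
The loss is $\mathcal L(W)=f(Z^{(L)})$, where $f$ includes the labels and the last activation.

- **Backpropagation.** The gradient $g=(g^{(0)},\dots,g^{(L-1)})$ is given by
$$\delta^{(L)}=\nabla f(Z^{(L)}),\quad \delta^{(\ell)}=\big(\hat A\delta^{(\ell+1)}W^{(\ell)\top}\big)\odot\sigma'(Z^{(\ell)}),\quad g^{(\ell)}=T^{(\ell)\top}\delta^{(\ell+1)}.\tag{3}$$

### 2.2 Problem Definition

A *run* of length $N$ performs the updates
$$W_{t+1}=W_t-\eta g_t\quad(1\le t\le N),\qquad \eta=\min\{1/\rho,\,1/\sqrt N\},$$
where $g_t$ is computed with cached embeddings as in Section 3. Let $R$ be uniform on $\{1,\dots,N\}$.

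**Claim** ([7, Theorem 1]). *Suppose that $\sigma$ and $\nabla\mathcal L$ are $\rho$-Lipschitz, the exact and stale gradients are bounded, and $\mathcal L$ is $\rho$-smooth. Fix $W_1$, a local minimizer $W^\star$ and a gap threshold $\epsilon_H$. Then there is $K>0$ such that, for all $N>L\epsilon_H$,*
$$\mathbb E_R\|\nabla\mathcal L(W_R)\|^2\le 2\,\frac{\mathcal L(W_1)-\mathcal L(W^\star)+\rho K/2}{\sqrt N}.\tag{4}$$

Our positive results use the following assumptions.

- **(A1)** $\mathcal L(W')\le\mathcal L(W)+\langle\nabla\mathcal L(W),W'-W\rangle+\frac\rho2\|W'-W\|^2$ for all $W,W'$.
- **(A2)** $\sigma$, $\sigma'$ and $\nabla f$ are Lipschitz on bounded sets.
- **(A3)** $\|W_t\|\le B$ for all iterates, with $B$ independent of $N$.

Bounded weights and Lipschitz continuity of $\sigma'$ are not explicit in the Claim. Both enter its published proof through [7, Lemma 2], which assumes the former and uses the latter in its inductive step. We do not assume bounded gradients, embeddings or backpropagated errors separately.

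## 3 THE OFFSET FRAMEWORK

### 3.1 Historical Embeddings

The nodes are divided among $p$ workers, giving blocks $\hat A_{ij}$ and row blocks $H_j^{(\ell)}$. In epoch $t$, worker $i$ reads, in place of $H_j^{(\ell)}$, the value of that block computed in some epoch $s$ with $1\le s\le t$. The epoch $s$ may depend on $i,j,\ell$ and $t$.

**Definition 1 (Offset).** *The offset $E_{ij}^{(\ell)}$ is the block read minus the block $H_j^{(\ell)}$ computed in the current epoch. For a tuple $E$ of offsets, put $|E|=\max_{i,j,\ell}\|E_{ij}^{(\ell)}\|$.*

An epoch of SANCUS thus evaluates (2) and (3), with (1) replaced by
$$T_i^{(\ell)}=\sum_{j=1}^p\hat A_{ij}\big(H_j^{(\ell)}+E_{ij}^{(\ell)}\big).\tag{5}$$
Now let $E$ be a free variable. Equations (5), (2) and (3) define maps $H^{(\ell)}(W,E)$ and $g(W,E)$. If $E_t$ is the tuple of offsets in epoch $t$, then
$$g_t=g(W_t,E_t),\qquad \nabla\mathcal L(W_t)=g(W_t,0).$$

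Two implementation choices do not affect our results. A worker may read its own block either fresh or from the cache. The last formula of (3) may use either $T^{(\ell)}$ or $\hat AH^{(\ell)}$. As in the analysis of [7], we omit gradient clipping.

### 3.2 Bounded Embedding Staleness

**Definition 2 (Age and Gap).** *A run has age at most $\tau$ if $t-s\le\tau$ for every read. It has gap at most $\epsilon_H$ if $|E_t|\le\epsilon_H$ for every $t$. Either bound may be infinite.*

The epoch-fixed and epoch-adaptive rules [7, Definitions 2 and 3] bound the age by a constant. The variation-gap rule [7, Definition 4 and Algorithm 4] rebroadcasts a newly computed block exactly when its distance from the cached copy exceeds $\epsilon_H$, so it bounds the gap. Using another norm in this test changes only constants.

## 4 THEORETICAL RESULTS

Section 4.1 proves the corrected theorem. Section 4.2, which is independent of it, shows that the correction is necessary.

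### 4.1 Convergence Analysis

*4.1.1 Proof Roadmap.* There are three steps:

- **Lemma 1** shows that the maps of Section 3.1 are Lipschitz where training takes place;
- **Lemma 2** turns a bound on the age into a bound on the gap;
- **Theorem 1** inserts the gap into the descent inequality.

*4.1.2 Details.* Constants may depend on the network, the data and the partition, all of which are fixed.

**Lemma 1.** *Assume (A2) and (A3). There are constants $B'$, $G$ and $C\ge1$, depending only on $B$, such that every $(W_t,E_t)$ lies in $\Omega=\{\|W\|\le B,\ |E|\le B'\}$. On $\Omega$, we have $\|g\|\le G$, and each $\Phi\in\{g,H^{(0)},\dots,H^{(L)}\}$ satisfies*
$$\|\Phi(W,E)-\Phi(W',E')\|\le C\big(\|W-W'\|+|E-E'|\big).$$

PROOF. Every block read was computed in some epoch. Hence a bound on all computed blocks of layer $\ell$ bounds $T^{(\ell)}$, and then, by (A2) and (A3), all computed blocks of layer $\ell+1$. Starting from $X$, all blocks are therefore bounded in terms of $B$. So are their differences, the offsets, which gives $B'$.

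A map that is Lipschitz on bounded sets sends bounded sets to bounded sets, so such maps are closed under composition. They include linear maps, bilinear maps, $\sigma$, $\sigma'$ and $\nabla f$. Each $\Phi$ is built from finitely many of these, so it is Lipschitz and bounded on $\Omega$. □

**Lemma 2.** *Assume (A2) and (A3). In a run of age at most $\tau$, we have $|E_t|\le(2C)^LG\tau\eta$ for all $t$.*

PROOF. Put $d=G\tau\eta$. Let $e_\ell$ be the largest norm of an offset at a layer below $\ell$ during the run, with $e_0=0$. An offset at a layer $k\le\ell$ is a block of
$$H^{(k)}(W_s,E_s)-H^{(k)}(W_t,E_t),\qquad 0\le t-s\le\tau.$$
Here $\|W_s-W_t\|\le d$. The map $H^{(k)}$ ignores the offsets at layers $k$ and above, so we may set those to zero. Lemma 1 gives $e_{\ell+1}\le C(d+2e_\ell)$. Hence $e_{\ell+1}+d\le2C(e_\ell+d)$, and $e_L\le(2C)^Ld$. □

**Theorem 1.** *Assume (A1)–(A3), and let $W^\star$ be any point. There are $K_0,K_1>0$, depending only on $B$, $\rho$ and $\mathcal L(W^\star)$, such that every run of length $N\ge1$ with age at most $\tau$ and gap at most $\epsilon_H$ satisfies*
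$$\mathbb E_R\|\nabla\mathcal L(W_R)\|^2\le2\,\frac{\mathcal L(W_1)-\mathcal L(W^\star)+\rho K_0/2}{\sqrt N}+K_1\min\Big\{\epsilon_H^2,\frac{\tau^2}N\Big\}.\tag{6}$$
*In particular, (4) holds with $K$ independent of $N$ if **1)** $\tau=O(N^{1/4})$, as under the epoch-fixed and epoch-adaptive rules, or **2)** $\epsilon_H=O(N^{-1/4})$.*

PROOF. Write $\nabla_t=\nabla\mathcal L(W_t)$. By (A1) and $\rho\eta\le1$,
$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\eta\langle\nabla_t,g_t\rangle+\frac\eta2\|g_t\|^2=\frac\eta2\big(\|g_t-\nabla_t\|^2-\|\nabla_t\|^2\big).$$
By Lemma 1, $\|g_t-\nabla_t\|=\|g(W_t,E_t)-g(W_t,0)\|\le C|E_t|$. Summing over $t$ gives
$$\mathbb E_R\|\nabla_R\|^2\le\frac{2\big(\mathcal L(W_1)-\mathcal L(W_{N+1})\big)}{\eta N}+C^2\max_t|E_t|^2.\tag{7}$$

It remains to name the constants. By the gap bound, Lemma 2 and $\eta^2\le1/N$, the last term of (7) is at most that of (6), with $K_1=C^2\max\{1,(2C)^{2L}G^2\}$. Let $M>0$ bound $|\mathcal L|$ at $W^\star$ and on $\{\|W\|\le B\}$. Since $1/(\eta N)\le(1+\rho)/\sqrt N$, the first term of (7) is at most $4M(1+\rho)/\sqrt N$. Since $\mathcal L(W_1)-\mathcal L(W^\star)\ge-2M$, the choice $K_0=4M(2+\rho)/\rho$ gives (6).

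In cases 1) and 2), the last term of (6) is $O(N^{-1/2})$ and is absorbed into $K$. □

**Remark 1.** If $W^\star$ is a global minimizer and $N\ge\rho^2$, then (7) gives (6) with $K_0=0$. For a merely local minimizer, some hypothesis such as (A3) is needed even without staleness. To see this, take one node, one layer, $X=1$ and the identity activation. Let $f$ be smooth with bounded derivatives, with a local minimum, and with $f(z)=-z$ for $z\ge1$. From $W_1=1$, the gradient has norm $1$ forever.

### 4.2 Lower Bound Analysis

Write $\Delta_t=g_t-\nabla_t$. The first display in the proof of [7, Theorem 1] contains the cross terms
$$-\eta(1-\rho\eta)\langle\nabla_t,\Delta_t\rangle,$$
and its last inequality discards them. Their sum is positive when $\rho\eta<1$ and $g_t$ is small compared with $\nabla_t$. We now show that the variation-gap rule can produce exactly this situation.

We allow $w\ge1$ warm-up epochs in which all blocks are broadcast. The case $w=1$ only fills the caches.

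**Theorem 2.** *There is a two-layer GNN of width one, on two nodes and two workers, that satisfies (A1), (A2) and the hypotheses of the Claim for some $\rho\ge3$, and has the following property. Let $\epsilon_H>0$ and $0<a\le\min\{\epsilon_H,1/4\}$. Train from $W_1=(1,1-a)$ under the variation-gap rule with $w$ warm-up epochs. Then (A3) holds with $B=2$, and*
$$\mathbb E_R\|\nabla\mathcal L(W_R)\|^2\ge\frac{a^2}{144}\qquad\text{whenever }\sqrt N\ge\max\{\rho,\,96(w+2)\}.$$
*Consequently, the Claim is false.*

PROOF. **Construction.** Join two nodes by an edge, and give one to each worker. All entries of $\hat A$ are then $1/2$. Let both features and both labels equal $1$, and use the squared loss $f(Z)=\frac14\sum_{i=1}^2(\sigma(Z_i)-1)^2$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,3]$. Put $\sigma(z)=1+\int_1^z\chi$. Then $\sigma$ is the identity on $[1/2,2]$, takes values in $[1/4,3]$, and has bounded derivatives of every order. With $W=(u,v)$,
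$$\mathcal L(u,v)=\tfrac12\big(\sigma(v\sigma(u))-1\big)^2,$$
and $W^\star=(1,1)$ is a global minimizer.

Every hidden embedding, fresh or cached, lies in $[1/4,3]$. For $|v|>12$ we thus have $|Z_i^{(2)}|>3$, so the exact and stale gradients vanish. For $|v|\le12$, these gradients and the Hessian of $\mathcal L$ are polynomials in $v$ and in bounded quantities. All the smoothness and gradient bounds therefore hold globally. Fix a valid $\rho\ge3$, so that $\eta\le1/3$.

**Dynamics.** Suppose for now that no hidden block is refreshed after epoch $w$, and that all arguments of $\sigma$ lie in $(1/2,2)$. The cached hidden value is then $c_t=u_{\min\{t,w\}}$, and both workers aggregate
$$T_t=\theta u_t+(1-\theta)c_t.$$
Here $\theta=1/2$ if a worker reads its own block fresh, and $\theta=0$ otherwise. With $r_t=1-v_tT_t$, equation (3) gives
$$u_{t+1}=u_t+\eta r_tv_t,\qquad v_{t+1}=v_t+\eta r_tS_t,\tag{8}$$
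where $S_t$ is $T_t$ or $u_t$, according to the second choice in Section 3.1.

We analyze (8) as a recursion in its own right, and then verify the two suppositions. We claim that $u_1\le\dots\le u_t$ and
$$0\le r_t\le a(1-\eta)^{t-1},\qquad \frac{a-r_t}4\le u_t-1\le v_t-v_1.\tag{9}$$
This holds for $t=1$. If it holds for $t$, then $1\le c_t\le T_t\le u_t$, $v_t\ge v_1$ and $v_tT_t\le1$. Hence
$$1-a\le v_t\le1,\qquad 1\le u_t\le1+a.\tag{10}$$
Put $x=\eta r_t\in[0,1/12]$. The increments from epoch $t$ to epoch $t+1$ satisfy
$$\tfrac34x\le\Delta u\le x\le\Delta v\le\tfrac54x,\qquad 0\le\Delta T\le x.$$
In particular $1\le T_{t+1}\le4/3$, so
$$r_t-r_{t+1}=T_{t+1}\Delta v+v_t\Delta T\in[x,3x].$$
Thus $0\le r_{t+1}\le(1-\eta)r_t$ and $0\le(r_t-r_{t+1})/4\le\Delta u\le\Delta v$, which completes the induction.

By (10), the numbers $u_t$, $v_tT_t$ and $u_tv_t$ lie in $[3/4,5/4]$, where $\sigma$ is the identity. Hidden embeddings stay in $[1,1+a]$, and outputs stay in $[1-a,1]$. No block ever moves by more than $a\le\epsilon_H$, so the staleness test never triggers a refresh. Hence (8) is the actual run, and $\|W_t\|\le2$.

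**True gradient.** At $W_t$ we have $\partial_v\mathcal L=(u_tv_t-1)u_t$, with $u_t\ge1$. Also $c_t-1\le w\eta a$, because each step increases $u$ by at most $\eta a$. By (9) and (10),
$$\|\nabla\mathcal L(W_t)\|\ge u_tv_t-1=(1-\theta)v_t(u_t-c_t)-r_t\ge\tfrac38(u_t-c_t)-r_t\ge\tfrac3{32}a-2r_t-w\eta a.$$
Moreover, (9) gives $\sum_tr_t\le a/\eta$. For the stated $N$ we have $\eta=1/\sqrt N$, so
$$\mathbb E_R\|\nabla\mathcal L(W_R)\|\ge a\Big(\frac3{32}-\frac{w+2}{\sqrt N}\Big)\ge\frac a{12}.$$
The Cauchy–Schwarz inequality gives the lower bound. The right side of (4) tends to zero for every fixed $K$, so the Claim fails. □

**Remark 2.** Take $a=\epsilon_H\le1/4$. Neither the network nor the threshold on $N$ depends on $\epsilon_H$, so the term $\epsilon_H^2$ in (6) has optimal order. Likewise, if the variation-gap rule alone is to give (4) with one $K$ for all these initial points, then $\epsilon_H=O(N^{-1/4})$ is necessary.

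**Remark 3.** The cutoff $\chi$ serves only to make the hypotheses hold globally. ReLU gives the same trajectory and the same lower bound. Clipping at a fixed threshold does not prevent the failure, since $\|\delta^{(\ell)}\|\le a$ along the run and $a$ may be chosen below that threshold.

## 5 RELATED WORK

**Historical Embeddings and Bounded Staleness.** The closest positive result is that of Chen, Zhu and Song [2, Theorem 2] for sampled training, on which [7] bases its proof. The idea behind Lemma 2, that slowly moving weights keep recent embeddings accurate, comes from that work. Dorylus [8] uses it under bounded delay. Peng *et al.* [7] themselves suggest reducing the epoch-fixed rule to the gap rule. PipeGCN [9] and IGLU [6] obtain the rate $N^{-2/3}$ for their own full-batch algorithms with a different step size, and IGLU also identifies the staleness scale $N^{1/4}$ for mini-batches. SNI-GNN [10] sketches a convergence argument in which the embedding error shrinks with $N$.

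The proofs in [2, 7, 9] estimate errors layer by layer through both the forward and the backward pass. Ours needs no error recursion for the backward pass, and none at all for the gap rule. The price is that $C$ is not explicit. We also do not treat the sampling of [2] or the stale backward messages of [9].

**Biased Gradients and Perturbed Networks.** The descent step leading to (7) is standard; see Ajalloeian and Stich [1, Lemma 2]. They also show that an error floor is unavoidable for general biased gradient oracles. GACT [5] views the gradient as a function of the stored activations. Kong, Zhang and Yuan [4] study additive perturbations of the forward and backward passes, and show that a prescribed constant perturbation can prevent convergence. Our offsets are forward perturbations of this kind. In those lower-bound examples the error is chosen freely, whereas in Theorem 2 it is generated by the caching rule itself. We know of no earlier counterexample to the Claim.

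## 6 CONCLUSION

A fixed variation-gap threshold does not guarantee convergence to a stationary point, so the main theorem of SANCUS is false as printed. For smooth networks with bounded weights, treating cache errors as offsets gives a short proof of a corrected statement. The claimed inequality holds for both epoch-based rules. For the variation-gap rule it holds with an extra term of optimal order $\epsilon_H^2$, which is absorbed when $\epsilon_H=O(N^{-1/4})$.
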